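# THE EXACT STORAGE COST OF A SPECTRAL CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressed neural field can be certified on its whole domain from the spectral norms of its weight errors. We ask how many bits this certificate requires when the codec is designed for it. For wide random sine networks of any fixed depth, we determine the answer up to $o(1)$ bits per weight. The optimum lies $0.615$ bits per weight below nearest rounding, and a deterministic $O(n^3)$ encoder comes arbitrarily close to it. The encoder steers each rounding decision by the Cholesky factor of $I-Z^\top Z$, where $Z$ is the error committed so far. The same procedure rounds every real $n\times n$ matrix to an integer matrix with spectral error below $\sqrt{3n}/2$, improving on the $(1+o(1))\sqrt n$ of randomized rounding. At finite rates, a normalized Gaussian matrix needs $\log_2(2e^{-1/4}/\delta)$ bits per entry for spectral error $\delta$ if and only if $\delta\le\sqrt3-1$. Beyond this threshold the rate is strictly larger than the formula, and it vanishes like $(2-\delta)^{5/2}$.

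## 1 INTRODUCTION

CertINR (Anonymous, 2027) seeks the shortest encoding of a sine network for which a verifier can prove a uniform error bound. Of its three certificates, the global spectral bound accounts for every acceptance in its pretrained experiments. Its candidates, however, come from fixed-precision quantization of the weights or their cosine transforms, which takes no account of spectral norms. We therefore ask: **over all codecs, what is the shortest stream that the spectral certificate accepts, and can it be found efficiently?**

Squared-error theory does not answer this question. The error matrices $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ have the same squared error, but their spectral norms are $2$ and $\sqrt2$. An optimal encoder must coordinate its errors across rows and columns. Our results have three parts.

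**Spectral rounding.** We construct a sequential encoder that approaches the volume bound for spectral error on every bounded matrix. Its scalar versions improve on randomized and dithered rounding (Section 4).

**Certified storage.** We find the optimal number of bits per weight, including its constant term, as a function of width, depth and tolerance (Section 5).

**Finite rates.** We determine the spectral rate–distortion function of a Gaussian matrix exactly above $1.09$ bits per entry, and up to constant factors below (Section 6).

## 2 RELATED WORK

The volume of the spectral ball is known (Saint Raymond, 1984), and entropy numbers of Schatten classes are known up to constant factors (Hinrichs et al., 2017). Together with the covering theorem of Rogers (1957), the volume already gives the high-resolution rate for one matrix, but no efficient encoder. To our knowledge, no polynomial-time encoder was known to reach that rate, and the finite-rate problem had not been solved.

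For rounding to integers, the best guarantee we know is $(1+o(1))\sqrt n$. It follows from independent randomized rounding and sharp norm estimates (Latała et al., 2018); Wang et al. (2026) derandomize related concentration inequalities. Randomized rounding incurs this full error on the matrix whose entries all equal $1/2$.

Sequential rounding against a triangular factor is due to Babai (1986) and underlies GPTQ (Frantar et al., 2023). Ordentlich & Polyanskiy (2026) study its high-rate behavior, including unequal steps, for weighted squared error. Harbuzova et al. (2026) obtain codebooks that serve all Hilbert norms at once; our Lemma 7 is an elementary high-resolution analogue. In these works the quadratic form is given. Ours is generated by earlier errors, as in the barrier method of Batson et al. (2012). The coordinates we use are the classical Schur parameters of a contraction (Davis et al., 1982; Constantinescu, 1996).

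Shannon's lower bound is classically tight when the source is a convolution with the extremal noise (Berger, 1971). Here the convolution is free. Bercovici & Voiculescu (1995) showed that the semicircle law has non-semicircular free factors, and we determine exactly when the arcsine law is one.

## 3 PROBLEM SETUP

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, $\lg=\log_2$, and $N=n^2$. A sine network with $L\ge2$ hidden layers of width $n$ on a compact set $\Omega\subset\mathbb R^d$ is
$$h_0=x,\qquad h_\ell=\sin(A_\ell h_{\ell-1}+a_\ell),\qquad f=A_{L+1}h_L+a_{L+1}.$$
A decoder maps a binary string $s$ to parameters of the same shapes. Hats denote decoded quantities, and $\Delta$ denotes decoded minus reference.

Set $D_0=0$, $H_0=\sup_\Omega|x|$, and $H_\ell=\sqrt n$ for $\ell\ge1$. The spectral certificate (Anonymous, 2027, Appendix C.1) is
$$\begin{aligned}D_\ell&=\min\{2\sqrt n,\ \|\widehat A_\ell\|D_{\ell-1}+\|\Delta A_\ell\|H_{\ell-1}+|\Delta a_\ell|\},\\ U(s)&=\|\widehat A_{L+1}\|D_L+\sqrt n\,\|\Delta A_{L+1}\|+|\Delta a_{L+1}|.\end{aligned}\tag{1}$$
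It satisfies $\sup_\Omega|\widehat f-f|\le U(s)$. The certified storage is $R_{\rm spec}(\varepsilon)=\inf\{|s|:U(s)\le\varepsilon\}$, where $|s|$ is the length in bits.

Decoders may depend on the architecture and tolerance, but not on the realized weights. Running times count exact real operations, including square roots and rounding.

## 4 ERROR BOUNDS

### 4.1 ROW UPDATES

We build the error $Z=\widehat A-A$ one row at a time, keeping $\|Z\|<1$. Let $F$ be upper triangular with positive diagonal and $F^\top F=I-Z^\top Z$. Initially $Z$ has no rows and $F=I$.

**Lemma 1 (Row update).** *Appending the row $uF$ keeps $\|Z\|<1$ if and only if $|u|<1$. The new factor $F'$ then satisfies*
$$(F'_{jj})^2=F_{jj}^2\,\frac{1-\sum_{l\le j}u_l^2}{1-\sum_{l<j}u_l^2}.$$

*Proof.* See Appendix A.1. □

Computing $F'$ takes $O(n^2)$ operations by Cholesky downdating (Gill et al., 1974). Appendix A.1 also recovers the known volume $V_n$ of the spectral unit ball:
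$$V_n^{1/N}=\frac{\kappa+o(1)}{\sqrt n},\qquad \kappa=\sqrt{\pi e^{3/2}/2}=2.653\ldots\tag{2}$$

### 4.2 SCALAR GRIDS

The *scalar sweep* processes row $i$ from left to right. At column $j$, it computes $y=\sum_{l<j}u_lF_{lj}$ and takes $\widehat A_{ij}$ to be the grid point nearest to $A_{ij}+y$. It then sets
$$e_{ij}=\widehat A_{ij}-A_{ij}-y,\qquad u_j=e_{ij}/F_{jj}.$$
The resulting error row is $uF$. The sweep updates $F$ and moves to the next row, using $O(n^3)$ operations in total. The decoder never needs $F$.

**Theorem 2 (Integer rounding).** *For every $A\in\mathbb R^{n\times n}$, a rescaled scalar sweep finds $\widehat A\in\mathbb Z^{n\times n}$ with $\|\widehat A-A\|<\sqrt{3n}/2$.*

*Proof.* See Appendix A.2. □

The matrix of halves shows that no bound below $\sqrt n/2$ is possible.

Unequal steps use the error budget better. For $0<\eta<1$ and $T=(2+\eta)n$, define
$$s_{ij}^2=\frac{T-i-j+2}{(T-i+1)(T-j+1)}.\tag{3}$$

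**Proposition 3 (Dithered sweep).** *Give entry $(i,j)$ a grid of step $\sqrt{12}(1-\eta)s_{ij}$ with an independent uniform offset. For every $A$, the sweep achieves $\|\widehat A-A\|<1$ with probability at least $1-2n^2e^{-c(\eta)n}$, where $c(\eta)>0$. The geometric mean step is at least $(\sqrt3e^{1/4}-O(\eta)-o(1))/\sqrt n$.*

*Proof.* See Appendix A.3. □

### 4.3 BLOCK CODES

Rounding $k$ entries together removes the remaining loss. The admissible errors for a block form an ellipsoid. The decoder does not know its shape, but Lemma 1 bounds its volume from below in advance, and one codebook can meet every such ellipsoid.

**Theorem 4 (Optimal spectral codec).** *There is an absolute constant $C$ with the following property. Fix $k\ge3$, let $n$ be a sufficiently large multiple of $k$, and let $w\ge k^3r>0$. A deterministic codec achieves $\|\widehat A-A\|\le r$ for every $A\in[-w/\sqrt n,w/\sqrt n]^{n\times n}$ using at most*
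$$n^2\left(\lg\frac{2w}{\kappa r}+\frac{C\lg k}{k}\right)$$
*bits. Encoding takes $O(n^3)+k^{O(k)}n^2$ operations, and decoding takes $O_k(n^2)$. Every codec with this error guarantee needs $n^2(\lg(2w/(\kappa r))-o(1))$ bits on some input.*

*Proof.* See Appendix B. □

Table 1: High-resolution comparison at unit spectral error. The effective step is the $N$-th root of the volume per codeword. Dither is shared with the decoder.

| Method | $\sqrt n\,\times$ effective step | Excess bits per entry |
|---|---|---|
| Randomized rounding, worst input | $1$ | 1.408 |
| Sweep on a uniform grid, any input | $2/\sqrt3$ | 1.200 |
| Nearest rounding, uniform weights or dither | $\sqrt3$ | 0.615 |
| Dithered sweep, any input | $\sqrt3e^{1/4}$ | 0.255 |
| Block sweep, any input, $k\to\infty$ | $\kappa$ | **0** |

## 5 CERTIFIED STORAGE

We use weights distributed as at SIREN initialization (Sitzmann et al., 2020). Entries of $A_2,\dots,A_L$ are independent and uniform on $[-w/\sqrt n,w/\sqrt n]$. Head entries are independent and uniform on $[-w'/\sqrt n,w'/\sqrt n]$, and all other parameters are bounded by a constant. We fix $d,L,\Omega$ and $w,w',\varepsilon>0$, and let $n\to\infty$.

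In probability, $\|A_\ell\|\to\lambda=2w/\sqrt3$ for $2\le\ell\le L$ (Yin et al., 1988), and $\|A_{L+1}\|\to\beta=w'/\sqrt3$. Define
$$b_\star=\lg\frac{2w\,(L-1)\,\beta\,\lambda^{(L-2)/2}\sqrt n}{\kappa\,\varepsilon}.\tag{4}$$

**Theorem 5 (Storage cost of the spectral certificate).** *Fix $\gamma>0$.*

1. *For every sequence of decoders, $R_{\rm spec}(\varepsilon)\ge(L-1)n^2(b_\star-\gamma)$ with probability tending to one.*
2. *A deterministic $O(n^3)$ encoder produces a stream of at most $(L-1)n^2(b_\star+\gamma)$ bits that satisfies $U\le\varepsilon$ with probability tending to one.*

*Proof.* See Appendix C. □

The second part uses only the entry ranges and upper bounds on the norms, so it also applies to trained weights satisfying those bounds. Nearest rounding replaces $\kappa$ by $\sqrt3$ in Equation (4). The first part allows an arbitrary decoded head, so head repair cannot lower $b_\star$.

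For the usual value $w=\sqrt6$, we obtain $b_\star=\frac12\lg n+\frac34L+\lg((L-1)/\varepsilon)+\text{const}$.

## 6 FINITE RATES

Volume determines the rate at high resolution. We now find where it stops doing so.

Let $G$ be an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $M_n(\delta)$ be the least size of a codebook that contains a matrix within spectral distance $\delta$ of $G$ with probability at least $1/2$. Write $\underline R(\delta)$ and $\overline R(\delta)$ for the lower and upper limits of $N^{-1}\lg M_n(\delta)$, and set
$$R_0(\delta)=\lg(2e^{-1/4}/\delta).$$

**Theorem 6 (Gaussian rate–distortion in spectral norm).**

1. *If $0<\delta\le\sqrt3-1$, then $\underline R(\delta)=\overline R(\delta)=R_0(\delta)$.*
2. *If $\delta>\sqrt3-1$, then $\underline R(\delta)>R_0(\delta)$.*
3. *There are absolute constants $c,C>0$ such that, for $\sqrt3-1\le\delta<2$,*
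$$c(2-\delta)^{5/2}\le\underline R(\delta)\le\overline R(\delta)\le C(2-\delta)^{5/2}.$$

*Proof.* See Appendix D. □

Thus the best spectral error at $R$ bits per entry is $2e^{-1/4}2^{-R}$ for all $R\ge R_0(\sqrt3-1)=1.089\ldots$.

The threshold has a simple origin. A code meeting the volume bound must have errors spread almost uniformly over the spectral ball, where singular values follow the arcsine law. This law must then be a free factor of the source's semicircle law, which happens precisely when $\delta\le\sqrt3-1$.

## 7 DISCUSSION AND CONCLUSION

The spectral certificate has an explicit storage cost, and an efficient encoder attains it. For the random networks considered here, codec design can save $0.615$ bits per weight over nearest rounding and no more. Larger savings require a different certificate.

Our network lower bound concerns Equation (1), not the true field error or CertINR's local certificates. It may fail for trained weights with additional structure. We report no experiments. The block codebook grows quickly with $k$, so the dithered sweep, which saves $0.361$ bits, is the more practical construction. The codes in Theorem 6 are not efficient, and the exact curve on $(\sqrt3-1,2)$ remains open.

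## APPENDIX OVERVIEW

| Appendix | Contents |
|---|---|
| A | Row updates, volume, and scalar rounding |
| B | The block codebook and Theorem 4 |
| C | The network bounds of Theorem 5 |
| D | Free deconvolution and Theorem 6 |

## A SEQUENTIAL ROUNDING

### A.1 PROOF OF LEMMA 1 AND THE VOLUME FORMULA

After the row is appended, $I-Z^\top Z$ becomes $F^\top(I-u^\top u)F$. This matrix is positive definite exactly when $|u|<1$. Because $F$ is upper triangular, its leading $j\times j$ minor is
$$\Big(1-\sum_{l\le j}u_l^2\Big)\prod_{l\le j}F_{ll}^2.$$
The ratio of consecutive minors is $(F'_{jj})^2$. □

The lemma parametrizes the open spectral ball by $n$ vectors $u^{(i)}$ in the Euclidean unit ball. The Jacobian is block triangular, and row $i$ contributes $\prod_{l<i}(1-|u^{(l)}|^2)^{1/2}$. Therefore
$$V_n=\prod_{i=0}^{n-1}\int_{|u|<1}(1-|u|^2)^{i/2}\,du=\prod_{i=0}^{n-1}\frac{\pi^{n/2}\,\Gamma(1+i/2)}{\Gamma(1+(n+i)/2)}.$$
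Stirling's formula gives
$$\frac{\log V_n}{N}=\frac12\log\frac{2\pi e}{n}+\frac12\Big(\int_0^1-\int_1^2\Big)x\log x\,dx+o(1).$$
The second term equals $\frac14-\log2$, which proves Equation (2).

### A.2 PROOF OF THEOREM 2

In row $i$, put $p_{ij}=1-\sum_{l<j}u_l^2$. Let $q_{ij}$ be the value of $F_{jj}^2$ before that row. Then $p_{i1}=q_{1j}=1$, and Lemma 1 gives
$$p_{i,j+1}=p_{ij}-\frac{e_{ij}^2}{q_{ij}},\qquad q_{i+1,j}=q_{ij}-\frac{e_{ij}^2}{p_{ij}}.\tag{5}$$
Both quantities are multiplied by $1-e_{ij}^2/(p_{ij}q_{ij})$. The sweep ends with $\|Z\|<1$ if all these factors are positive.

The case $n=1$ is immediate. For $n\ge2$, rescale so that the grid step is $2/\sqrt{3n}$, and hence $e_{ij}^2\le1/(3n)$. Put
$$S=2n,\qquad\rho=1-\frac1{5S},\qquad P_m=\rho^m\sqrt{1-m/S}\quad(0\le m<S).$$
We prove by induction in sweep order that the factor at $(i,j)$ is at least $P_{m+1}/P_m>0$, where $m=i+j-2\le S-2$.

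The earlier factors telescope, giving $p_{ij}\ge P_m/P_{i-1}$ and $q_{ij}\ge P_m/P_{j-1}$. Let $x=m/S$. The arithmetic–geometric mean inequality gives $P_{i-1}P_{j-1}\le\rho^m(1-x/2)$. Since $\rho^m\ge1-x/5$,
$$p_{ij}q_{ij}\ge\frac{(1-x/5)(1-x)}{1-x/2}.$$
Using $\sqrt{1-t}\le1-t/2$ and $\rho\ge19/20$, we also have
$$1-\frac{P_{m+1}}{P_m}\ge\frac1{5S}+\frac{\rho}{2S(1-x)}\ge\frac{2/3-x/5}{S(1-x)}.$$
Finally, $(1-x/5)(2/3-x/5)\ge\frac23(1-x/2)$. Multiplying the two displays yields
$$p_{ij}q_{ij}\Big(1-\frac{P_{m+1}}{P_m}\Big)\ge\frac2{3S}\ge e_{ij}^2.$$
This closes the induction. Undoing the scaling proves the theorem. □

### A.3 PROOF OF PROPOSITION 3

Define
$$\bar p_{ij}=1-\frac{j-1}{T-i+1},\qquad\bar q_{ij}=1-\frac{i-1}{T-j+1},$$
so that $s_{ij}^2=\bar q_{ij}/(T-i+1)=\bar p_{ij}/(T-j+1)$.

Each fresh offset makes $e_{ij}$ uniform and independent of the past, with variance $(1-\eta)^2s_{ij}^2$. If the sweep stops early, we extend this sequence with independent variables of the same laws.

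The ratios $e_{ij}^2/\bar q_{ij}$ and $e_{ij}^2/\bar p_{ij}$ lie in $[0,3/n]$. By Hoeffding's inequality, with the stated probability all partial row and column sums satisfy
$$\sum_{l<j}\frac{e_{il}^2}{\bar q_{il}}\le(1-\eta)^2(1-\bar p_{ij})+\eta(1-\eta),\qquad \sum_{l<i}\frac{e_{lj}^2}{\bar p_{lj}}\le(1-\eta)^2(1-\bar q_{ij})+\eta(1-\eta).$$
On this event, induction in Equation (5) gives $p_{ij}\ge(1-\eta)\bar p_{ij}$ and $q_{ij}\ge(1-\eta)\bar q_{ij}$. In particular, $p_{i,n+1}>0$ for every $i$, so the sweep succeeds.

The step estimate follows from a Riemann sum:
$$\begin{aligned}\lim_{n\to\infty}\frac1N\sum_{i,j}\log(\sqrt n\,s_{ij})&=\frac12\int_0^1\!\!\int_0^1\log(2+\eta-x-y)\,dx\,dy-\int_0^1\log(2+\eta-x)\,dx\\&\ge\tfrac12\big(2\log2-\tfrac32\big)-(2\log2-1)-\eta=\tfrac14-\log2-\eta.\end{aligned}\tag{6}$$
□

## B BLOCK CODES

Let $B$ be the unit ball of row vectors in $\mathbb R^k$, and let $\omega_k$ be its volume.

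**Lemma 7 (One codebook for all ellipsoids).** *For $k\ge3$, there is a $3k\mathbb Z^k$-periodic set $\Lambda$ of density $\varrho=O(k^4/\omega_k)$ that meets every ellipsoid $y+BM$ with $\det M\ge1$ and $\|M\|\le k$.*

*Proof.* By periodicity, we may take $y\in[0,3k]^k$. Choose a $k^{-k}$-net of admissible pairs $(y,M)$ in the norm $|y|+\|M\|$. It has $\exp(O(k^3\log k))$ elements.

Every admissible $M$ has least singular value at least $k^{1-k}$, so $k^{-k}B\subset k^{-1}BM$. For a net point $(y',M')$ within $k^{-k}$ of $(y,M)$, it follows that
$$y'+(1-1/k)BM'\subset y+BM.$$

The smaller ellipsoid has volume at least $\omega_k/4$ and diameter at most $2k$, so it injects into the period torus. Thus $m$ independent uniform points of the torus all miss it with probability at most $\exp(-m\omega_k/(4(3k)^k))$. A union bound over the net succeeds with $m=O(k^4(3k)^k/\omega_k)$. □

The set $\Lambda$ depends only on $k$ and is part of the codec.

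*Proof of Theorem 4.* Rescale to $r=1$ and use Equation (3) with $\eta=1/k$. Write $\tau_i=T-i+1>n$. Divide each row into consecutive blocks $J$ of length $k$, and let $F_J$ be the corresponding diagonal block of $F$.

**Determinants.** In row $i$, we will enforce $|u_J|^2\le k/\tau_i$ for every block. This gives $|u|^2\le n/\tau_i<1$, and therefore $\|Z\|<1$. For $J=\{m+1,\dots,m+k\}$, Lemma 1 gives
$$\frac{(\det F'_J)^2}{(\det F_J)^2}=1-\frac{|u_J|^2}{1-\sum_{l\le m}u_l^2}\ge\frac{\tau_i-m-k}{\tau_i-m}=\prod_{j\in J}\frac{\bar q_{i+1,j}}{\bar q_{ij}}.$$
Consequently, before row $i$ we have $(\det F_J)^2\ge\prod_{j\in J}\bar q_{ij}$.

**Encoding.** Given the earlier blocks of row $i$, the allowed values of $\widehat A_{iJ}$ form a translate of $\sqrt{k/\tau_i}\,BF_J$. Write this ellipsoid as $\sigma BM$, where
$$\sigma=\sqrt k\Big(\prod_{j\in J}s_{ij}\Big)^{1/k},\qquad M=\Big(\prod_{j\in J}\bar q_{ij}\Big)^{-1/(2k)}F_J.$$
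The determinant bound gives $\det M\ge1$. Since $\|F_J\|\le1$ and $\bar q_{ij}\ge1/(2k+1)$, we have $\|M\|\le\sqrt{2k+1}\le k$.

Lemma 7 therefore supplies an allowed value in $\sigma\Lambda$. We find it by testing the nearest periodic translate of each of the $k^{O(k)}$ representatives. The scale $\sigma$ depends only on the position, so the decoder knows it.

**Storage.** A decoded block may lie outside the source cube. We send $t=\lceil k\sqrt n\,|Z_{iJ}|/w\rceil$ in unary, followed by the index of $\widehat A_{iJ}$ among the points of $\sigma\Lambda$ in the centered cube of side $h=2w(1+t/k)/\sqrt n$.

Since $\|Z\|_F^2\le n$, the average of $|Z_{iJ}|$ over blocks is at most $\sqrt{k/n}$. The average of $t$ is therefore at most $2$.

As $\sigma\le\sqrt{k/n}$ and $w\ge k^3$, the number of points in the cube is at most
$$\varrho\,(h/\sigma+3k)^k\le\varrho\,e^{t+1}\Big(\frac{2w}{\sigma\sqrt n}\Big)^k.$$
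The number of bits per entry is thus at most
$$\lg(2w)-\frac1N\sum_{i,j}\lg(\sqrt n\,s_{ij})-\lg\big(\sqrt k\,\omega_k^{1/k}\big)+O\Big(\frac{\lg k}k\Big).$$
Stirling's formula gives $\lg(\sqrt k\,\omega_k^{1/k})=\lg\sqrt{2\pi e}+O(k^{-1}\lg k)$. Equation (6) and the identity $\kappa=\sqrt{2\pi e}\,e^{1/4}/2$ now give the stated rate.

**Converse.** Balls of volume $V_nr^N$ around the codewords must cover a cube of volume $(2w/\sqrt n)^N$. Equation (2) completes the proof. □

## C PROOF OF THEOREM 5

Put $m=L-1$ and $c_\ell=\beta\lambda^{L-\ell}\sqrt n$ for $2\le\ell\le L$. The geometric mean of the $c_\ell$ is $\beta\lambda^{(L-2)/2}\sqrt n$. Fix a small $\eta>0$.

**Lower bound.** Let $\mathcal E$ be the event that $\|A_2\|,\dots,\|A_{L+1}\|$ are all at least $1-\eta$ times their limits. Its probability tends to one.

Suppose $\mathcal E$ holds and $U(s)\le\varepsilon$. Then $\|\Delta A_{L+1}\|\le\varepsilon/\sqrt n$. For large $n$, this gives $\|\widehat A_{L+1}\|\ge(1-2\eta)\beta$ and $D_L=O(1)$.

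Whenever $D_\ell=O(1)$ with $\ell\ge2$, the cap $2\sqrt n$ in Equation (1) is inactive. Hence $\|\Delta A_\ell\|=O(n^{-1/2})$, which gives $\|\widehat A_\ell\|\ge(1-2\eta)\lambda$ and $D_{\ell-1}=O(1)$. Descending through the layers, we obtain
$$\sum_{\ell=2}^Lc_\ell\|\Delta A_\ell\|\le\varepsilon':=(1-2\eta)^{-m}\varepsilon.$$

For a fixed stream, Dirichlet's integral shows that the tuples $(A_2,\dots,A_L)$ satisfying this inequality have volume
$$V_n^m\,\frac{(N!)^m}{(mN)!}\prod_{\ell=2}^L(\varepsilon'/c_\ell)^N.$$
The $mN$-th root of the factorial ratio tends to $1/m$. Dividing by the source volume $(2w/\sqrt n)^{mN}$ gives
$$\Pr(\mathcal E,\ U(s)\le\varepsilon)\le2^{-mN(b_\star-O(\eta)-o(1))},$$
uniformly in $s$. There are fewer than $2^{R+1}$ streams of length at most $R$. A union bound proves the claim when $\eta$ is small relative to $\gamma$.

**Upper bound.** Round the $O(n)$ parameters outside $A_2,\dots,A_L$ to multiples of $n^{-2}$. This costs $O(n\log n)$ bits.

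Encode each $A_\ell$ by Theorem 4 with $r_\ell=(1-\eta)\varepsilon/(mc_\ell)$. The condition $w\ge k^3r_\ell$ holds for large $n$. Padding with zeros to a multiple of $k$ costs another $O(n\log n)$ bits, and deleting the padding does not increase the error norm.

With probability tending to one, $\|\widehat A_\ell\|\le\lambda+o(1)$ and $\|\widehat A_{L+1}\|\le\beta+o(1)$. Equation (1) then gives
$$U\le\sum_\ell c_\ell r_\ell+o(1)<\varepsilon.$$
The rate per inner weight is at most $b_\star-\lg(1-\eta)+Ck^{-1}\lg k+o(1)$. Choosing $\eta$ small and $k$ large finishes the proof. □

## D GAUSSIAN MATRICES

### D.1 STANDARD TOOLS

For a square matrix $X$, let $\mu_X$ be the empirical law of its singular values and their negatives. Let $\mathsf s$ be the semicircle law on $[-2,2]$, and let $\mathsf a_\delta$ be the arcsine law on $[-\delta,\delta]$. In this appendix, $U,V$ are independent Haar orthogonal matrices, and $Z$ is uniform on the spectral ball of radius $\delta$. We use the following facts.

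**(F1)** In probability, $\mu_G\to\mathsf s$ (the quarter-circle law) and $\|G\|\to2$ (Yin et al., 1988).

**(F2)** Suppose deterministic $X_n,Y_n$ have bounded norms, with $\mu_{X_n}\to\mu$ and $\mu_{Y_n}\to\nu$. Then $\mu_{Y_n+UX_nV}\to\nu\boxplus\mu$ in probability. This combines asymptotic freeness (Collins & Śniady, 2006) with the addition rule for R-diagonal elements (Haagerup & Larsen, 2000).

**(F3)** For each weak neighborhood of $\mathsf a_\delta$, there is $c>0$ such that $\mu_Z$ lies outside it with probability at most $e^{-cN}$ for large $n$ (Kabluchko et al., 2020, Theorem 1.5 and Corollary 1.6).

**(F4)** If $\Psi(U,V)$ is $1$-Lipschitz in Frobenius distance, then $\Pr(|\Psi-\mathbb E\Psi|\ge t+3)\le2e^{-cnt^2}$. On each connected component this is standard concentration (Meckes, 2019, Chapter 5). Multiplying by reflections shows that the component means differ by at most $2\sqrt2<3$.

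**Random coding.** We also use Shannon's argument in the following form. Let $(X,Y)$ be a random pair and $Q$ a probability law. Suppose that, with probability tending to one,
$$\|X-Y\|\le\delta\quad\text{and}\quad\frac{dP_{X,Y}}{d(P_X\otimes Q)}\le2^{NR}.\tag{7}$$
Calling this event $\mathcal A$, we have $Q\{y:\|X-y\|\le\delta\}\ge2^{-NR}\Pr(\mathcal A\mid X)$. Hence $\lceil n2^{NR}\rceil$ independent draws from $Q$ cover $X$ with probability tending to one, and some deterministic choice of draws does as well.

### D.2 FREE DECONVOLUTION

**Lemma 8 (Arcsine factors of the semicircle).** *A symmetric, compactly supported probability measure $\nu$ with $\nu\boxplus\mathsf a_\delta=\mathsf s$ exists if and only if $\delta\le\sqrt3-1$.*

*Proof.* The R-transforms of $\mathsf s$ and $\mathsf a_\delta$ are $g$ and $(\sqrt{1+\delta^2g^2}-1)/g$. They add under $\boxplus$. The required identity is therefore equivalent to
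$$\zeta=g+\frac{2-\sqrt{1+\delta^2g^2}}g\tag{8}$$
near infinity, where $g=\int(\zeta-x)^{-1}d\nu(x)$.

*Necessity.* By analytic continuation, $(\zeta g-g^2-2)^2=1+\delta^2g^2$ throughout the upper half-plane. At $\zeta=iy$, symmetry gives $g=-iv$ with $v>0$, so
$$(yv+v^2-2)^2=1-\delta^2v^2.$$
In particular, $v\le1/\delta$. Any limit point as $y\downarrow0$ satisfies $v^4-(4-\delta^2)v^2+3=0$. Hence $4-\delta^2=v^2+3/v^2\ge2\sqrt3$, which means $\delta\le\sqrt3-1$.

*Sufficiency.* Substitute $g(t)=2t/(\delta(1-t^2))$. The right side of Equation (8) becomes
$$K(t)=\frac{2t}{\delta(1-t^2)}+\frac{\delta}{2t}-\frac{3\delta t}2,$$
and
$$\operatorname{Im}K(t)=\operatorname{Im}t\left[\frac{2(1+|t|^2)}{\delta|1-t^2|^2}-\frac{\delta(1+3|t|^2)}{2|t|^2}\right].$$
Take the circle $|t|^2=q=1/\sqrt3$. There $|1-t^2|\le1+q$, so the bracket is nonnegative whenever
$$\delta^2\le\frac{4q}{(1+q)(1+3q)}=(\sqrt3-1)^2.$$

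Fix $\zeta$ with $\operatorname{Im}\zeta>0$. Traverse the boundary of the lower half-disc, with a small indentation around the pole at $0$. On the outer arc and the real segments, $\operatorname{Im}(K-\zeta)<0$. On the indentation, $K\sim\delta/(2t)$ traces a large upper semicircle counterclockwise. The winding number is one, so $K(t)=\zeta$ has exactly one solution $t(\zeta)$ in the lower half-disc. This solution is simple and hence holomorphic in $\zeta$.

The function $g(t(\zeta))$ maps the upper half-plane into the lower one. Near infinity, $t(\zeta)$ is the local inverse of $K$ at its pole. Thus $g(t(\zeta))$ extends holomorphically there, is odd and real on the real axis, and equals $1/\zeta+O(\zeta^{-3})$. By the Nevanlinna representation, it is the Cauchy transform of a symmetric, compactly supported probability measure. It satisfies Equation (8) by construction. □

### D.3 PROOF OF THEOREM 6, PARTS 1 AND 2

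Let $\varphi$ be the density of $G$. Whenever $\|X\|_F^2=n(1+o(1))$, Equation (2) gives
$$\varphi(X)\,V_n\delta^N=2^{-N(R_0(\delta)+o(1))}.\tag{9}$$

**Volume bound.** Let $\mathcal T_n$ consist of the matrices $X$ with $\|X\|\le3$ for which $\mu_X$ is within Wasserstein distance $\eta_n$ of $\mathsf s$. By (F1), we can choose $\eta_n\to0$ with $\Pr(G\in\mathcal T_n)\to1$. Equation (9) holds uniformly on $\mathcal T_n$.

For large $n$, some codeword $Y_n$ of an optimal codebook satisfies
$$\frac1{4M_n(\delta)}\le\Pr(G\in\mathcal T_n,\ \|G-Y_n\|\le\delta)=2^{-N(R_0(\delta)+o(1))}\Pr(Y_n+Z\in\mathcal T_n).\tag{10}$$
Thus $\underline R(\delta)\ge R_0(\delta)$.

**Equality forces the threshold.** Suppose $\underline R(\delta)=R_0(\delta)$. Along a subsequence, Equation (10) gives $\Pr(Y_n+Z\in\mathcal T_n)\ge e^{-o(N)}$. Since $\|Y_n\|\le3+\delta$, we may also assume $\mu_{Y_n}\to\nu$, with $\nu$ symmetric and compactly supported.

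Condition on the singular values of $Z$. By (F3), there are deterministic diagonal matrices $X_n$ with $\|X_n\|\le\delta$, $\mu_{X_n}\to\mathsf a_\delta$, and
$$\Pr(Y_n+UX_nV\in\mathcal T_n)\ge e^{-o(N)}.$$

For Lipschitz $\psi$, the Hoffman–Wielandt inequality shows that $\int\psi\,d\mu_{Y_n+UX_nV}$ is $O(n^{-1/2})$-Lipschitz in $(U,V)$. By (F2) and (F4), any fixed deviation from $\int\psi\,d(\nu\boxplus\mathsf a_\delta)$ has probability at most $e^{-cN}$. On the event above, the same statistic tends to $\int\psi\,d\mathsf s$. Therefore $\nu\boxplus\mathsf a_\delta=\mathsf s$, and Lemma 8 gives $\delta\le\sqrt3-1$. This proves part 2.

**Achievability.** Let $\delta\le\sqrt3-1$, and take $\nu$ from Lemma 8. Let $Y$ have Haar singular vectors and bounded deterministic singular values with $\mu_Y\to\nu$. Set $X=Y+Z$, with $Z$ independent of $Y$. By (F2) and (F3), $\mu_X\to\mathsf s$. Since $\|X\|$ is bounded, $\|X\|_F^2/n\to1$ in probability.

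If $p$ is the density of $X$, then $\Pr(p(X)<\varphi(X)/n)\le1/n$. With $Q=P_Y$, the density ratio in Equation (7) is $1/(V_n\delta^Np(X))$. Equation (9) therefore gives a codebook of rate $R_0(\delta)+o(1)$ that covers $X$ within $\delta$.

The laws of $X$ and $G$ are both invariant under left and right orthogonal multiplication. Couple them with the same singular vectors and sorted singular values. For fixed $\eta>0$, with probability tending to one, all but $o(n)$ corresponding singular values differ by at most $\eta$. Thus $G-X$ is within $\eta$ of a matrix of bounded norm and rank $o(n)$.

Such matrices have an $\eta$-net of size $e^{o(N)}$, obtained from volumetric nets for their two thin factors. Adding this net to the codebook gives $\overline R(\delta+2\eta)\le R_0(\delta)$. Replacing $\delta$ by $\delta-2\eta$ and letting $\eta\downarrow0$ proves part 1. □

### D.4 PROOF OF THEOREM 6, PART 3

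Write $s=2-\delta$. The semicircle density is comparable to $\sqrt{2-|x|}$.

**Lower bound.** Write $G=\sum_i\sigma_iu_iv_i^\top$, where the two singular frames are Haar and independent of each other and of the $\sigma_i$. Fix a codeword $Y$, and condition on the $\sigma_i$ and $v_i$. With sums over $\sigma_i>\delta$, set
$$S=\sum(\sigma_i^2-\delta^2),\qquad W=\sum|Yv_i|^2.$$
By (F1), with probability tending to one, $\|G\|\le3$ and $S\ge cns^{5/2}$. We work on this event.

If $\|G-Y\|\le\delta$, summing the inequalities $|\sigma_iu_i-Yv_i|^2\le\delta^2$ gives
$$2\sum\sigma_iu_i^\top Yv_i\ge S+W\ge2\sqrt{SW}.$$
This is impossible when $W=0$. Otherwise, the left side is a centered, $6\sqrt W$-Lipschitz function of the left frame. By (F4), the inequality has conditional probability at most
$$2\exp\big(-cn(\sqrt S/3-3)^2\big)\le\exp(-c'Ns^{5/2})$$
for large $n$. A union bound over codewords gives $\underline R(\delta)\ge c's^{5/2}$.

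**Upper bound.** By part 1 and monotonicity, it suffices to treat $s\le1/2$. Clip the singular values of $G$ at $2-2s$ to obtain $G_0$, and put $G_1=G-G_0$. Let $G'$ be an independent copy of $G$, and set
$$v=s/16,\qquad Y=G_1+\sqrt v\,G'.$$

Take $Q$ to be the law of $\sqrt v\,G'$. The logarithm of the density ratio in Equation (7) is $n\|G_1\|_F^2/(2v)+O_P(n)$. By (F1), $\|G_1\|_F^2\le Cns^{7/2}$ with probability tending to one. The resulting rate is $O(s^{5/2})$.

It remains to bound $G-Y=G_0-\sqrt v\,G'$. Condition on $G$, and put
$$H=\begin{pmatrix}0&G_0\\G_0^\top&0\end{pmatrix},\qquad\omega=2-\tfrac32s>\|H\|.$$
Let $z=(x,y)$ range over pairs of unit vectors, and let $\xi$ be standard Gaussian in $\mathbb R^{2n}$. The increments of $x^\top G'y$ have no larger variance than those of $\xi^\top z/\sqrt n$. The Sudakov–Fernique inequality for processes with equal means (Adler & Taylor, 2007, Theorem 2.2.3) gives
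$$\mathbb E\|G_0-\sqrt v\,G'\|\le\mathbb E\max_z\Big[\omega-\tfrac12z^\top(\omega I-H)z+\sqrt{v/n}\,\xi^\top z\Big]\le\omega+v\int\frac{d\mu_{G_0}(t)}{\omega-t}.$$
The last step maximizes over all $z\in\mathbb R^{2n}$.

If $\bar t$ is the clipped value of $t\in[-2,2]$, then $\omega-\bar t\ge(2-t)/4$. Since $\int(2-t)^{-1}d\mathsf s(t)=1$, the integral above is at most $4+o(1)$ in probability. The conditional expectation is therefore at most $2-\frac54s+o(1)$. Gaussian concentration gives $\|G-Y\|\le2-s$ with probability tending to one, and Equation (7) completes the proof. □
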